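# Finding Any Nontrivial Eigenvector of a Weighted Hypergraph Laplacian Is UEOPL-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering of hypergraphs rests on a nonlinear Laplacian. Its personalized PageRank can be computed in polynomial time, but no efficient method is known for its second eigenvector, so iterative methods settle for *some* nontrivial eigenvector. We show that this weaker goal is hard as well. Our results hold for graphs with loops and pairwise disjoint hyperedges of size three, with weights written in binary.

First, finding any nontrivial eigenvector, up to a residual given in binary, is UEOPL-hard and lies in PLS. Second, assume that Sink-of-Verifiable-Line has no polynomial-time algorithm, which follows from cryptographic assumptions. Then, for some constant $c>0$, no polynomial-time algorithm finds a vector having correlation $n^{-c}$ with any nontrivial eigenvector. Under the same assumption, none computes any nonzero eigenvalue to an accuracy given in binary.

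## 1 Introduction

Eigenvectors are a basic tool for finding clusters in networks. For a graph, the whole spectrum of the Laplacian can be computed to any number of bits in polynomial time, and Cheeger's inequality turns an eigenvector of small eigenvalue into a set of small conductance.

Relations among three or more entities are modeled by hypergraphs. These also have a Laplacian that satisfies Cheeger's inequality [4, 18], but it is nonlinear. Its second eigenvalue is hard to approximate under the small set expansion hypothesis [4], and the known approximation algorithms use semidefinite programming.

There are two cheaper alternatives. Takai, Miyauchi, Ikeda, and Yoshida [16] give up eigenvectors and sweep over *personalized PageRank* (PPR) vectors, each of which solves a convex program. The other alternative is to run a diffusion or an inverse power method and accept whichever eigenvector it approaches [9, 11, 14]. For graphs the two are close, because iterating PPR is a power method and can be accelerated by repeated squaring.

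This raises a question that the hardness of the second eigenvalue does not answer. Can one compute *any* nontrivial eigenvector of a hypergraph Laplacian?

We give a negative answer under complexity assumptions. Call a hypergraph a *near-graph* if it is connected and regular, its hyperedges have size one, two, or three, and those of size three are pairwise disjoint. Weights are rational and written in binary. Our results are the following.

- Finding any nontrivial eigenvector of a near-graph, up to a residual $\epsilon$ given in binary, is UEOPL-hard (Theorem 4). A polynomial-time algorithm would therefore solve P-matrix linear complementarity problems and simple stochastic games.
- Unless Sink-of-Verifiable-Line is solvable in polynomial time, one cannot even find a vector having correlation $n^{-c}$ with some nontrivial eigenvector of an $n$-vertex near-graph, where $c>0$ is a constant. Nor can one compute a single nonzero eigenvalue to an accuracy given in binary (Theorem 5).
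- For every connected hypergraph, residual $\epsilon$ is reached by $O(\epsilon^{-2})$ PPR computations, and the problem lies in PLS (Proposition 2). So the problem of Theorem 4 is easy for unary $1/\epsilon$, and it is not NP-hard unless NP = coNP.

The main obstacle is that the algorithm may choose the eigenvector. Every vertex added for a gadget adds a dimension, and typically an easy eigenvector with it. We arrange for the coordinates to serve as one another's gadgets, so that no dimension is left over.

These are worst-case results about eigenvectors and eigenvalues. They use weights of exponential range, and they do not show that sets of small conductance are hard to find.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 relates eigenvectors to PPR. Section 5 states the key lemma, from which Sections 6 and 7 derive the two theorems. Section 8 concludes, and the appendices contain the remaining proofs.

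## 2 Related Work

The Laplacian studied here is that of Chan et al. [4] and Yoshida [18]. The associated PPR, which [16] credits to Li and Milenkovic, is a resolvent of this operator. Such resolvents can now be approximated in almost-linear time [19]. Ikeda et al. [11] analyze the heat equation, with a guarantee that depends on the decay rate the flow reaches.

The earlier hardness results that we know concern a specified eigenvalue. Besides the result of [4], Farhadi et al. [5] prove NP-hardness for the related parameter $\lambda_\infty$. Hillar and Lim [10] prove NP-hardness for tensor eigenvalues, which are a different notion.

An eigenvector is a critical point of the Rayleigh quotient. Finding a KKT point over a box is CLS-complete [6], even for quadratic programs [7]. Planting such a program near one eigenvector does not suffice here, because it says nothing about the other eigenvectors.

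The class UEOPL was introduced by Fearnley et al. [8], who showed that it contains P-matrix linear complementarity and simple stochastic games. Sink-of-Verifiable-Line goes back to Abbott, Kane, and Valiant [1]. Bitansky, Paneth, and Rosen [3] proved that it has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and one-way functions exist.

Our construction borrows several ideas. Geometrically decreasing gate weights are standard in reductions to local search and KKT problems, as in [7]. Hardness that survives an error relative to each variable's own scale appears in the work of Skopalik and Vöcking [15] on pure equilibria. The recursion with stored midpoints follows Bennett [2], and the unbiased bases are those of Wocjan and Beth [17].

## 3 Preliminaries

We write $x(V)=\sum_{v\in V}x(v)$ and $t_+=\max\{t,0\}$.

### 3.1 Hypergraph Laplacian

Let $H=(V,E,w)$ be a connected hypergraph with $n\ge2$ vertices and positive rational weights. Let $d_v=\sum_{e\ni v}w(e)$ and $D=\operatorname{diag}(d_v)$, and let $\pi_V$ be the distribution proportional to the degrees. A hyperedge of size one is a *loop*; it affects only the degree.

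Write $\operatorname{osc}_e(x)=\max_{u,v\in e}(x(u)-x(v))$. The *Laplacian* $L_H$ is the subdifferential of $\frac12\sum_e w(e)\operatorname{osc}_e(x)^2$, and the *normalized Laplacian* is $\mathcal L_H(x)=L_H(D^{-1}x)$.

We equip $\mathbb R^V$ with $\langle x,y\rangle=x^\top D^{-1}y$. In this inner product, $\mathcal L_H$ is the subdifferential of
$$Q(x)=\tfrac12\sum_e w(e)\operatorname{osc}_e(D^{-1}x)^2,$$
and $0\le Q(x)\le\|x\|^2$. The *correlation* of two unit vectors is $|\langle x,y\rangle|$.

For $\alpha\in(0,1)$, the PPR $\mathrm{pr}_\alpha(s)$ is the solution $x$ of
$$x+\tfrac{1-\alpha}{2\alpha}\mathcal L_H(x)\ni s .$$
It is the unique minimizer of $\frac12\|x-s\|^2+\frac{1-\alpha}{2\alpha}Q(x)$.

### 3.2 Eigenvectors

A vector $x\neq0$ is an *eigenvector* with *eigenvalue* $\lambda$ if $\lambda x\in\mathcal L_H(x)$. It is *nontrivial* if $\lambda\ne0$, or equivalently if $x(V)=0$.

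An *$\epsilon$-eigenvector* is a vector $x\ne0$ with $x(V)=0$ such that $\|y-\lambda x\|\le\epsilon\|x\|$ for some $y\in\mathcal L_H(x)$ and $\lambda\in\mathbb R$. The problem EIGENVECTOR asks for a rational $\epsilon$-eigenvector, given $H$ and $\epsilon\in(0,1)$ in binary.

### 3.3 Lines

An instance of LINE consists of an integer $\ell\ge1$ in unary, circuits $\mathsf{Ver}$ and $\mathsf{Next}$, and a string $\xi_0$. A *state* is a pair $(T,\xi)$ of a time $0\le T\le 2^\ell$ and a string of the same length as $\xi_0$. It is *valid* if $\mathsf{Ver}$ accepts it, and $(0,\xi_0)$ is valid. A *sink* is a valid state of time $2^\ell$. A *defect* is either

- a valid state $(T,\xi)$ with $T<2^\ell$ such that $(T+1,\mathsf{Next}(T,\xi))$ is invalid, or
- two distinct valid states of the same time.

A *solution* is a sink or a defect. Under the promise that there is no defect, the sink is unique. This promise problem is *Sink-of-Verifiable-Line* (SVL), with the length padded to a power of two.

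## 4 Personalized PageRank and Eigenvectors

Eigenvectors describe the seed distributions whose shape PPR preserves.

**Proposition 1.** *Let $s\ne\pi_V$ be a distribution. Then $\mathrm{pr}_\alpha(s)=cs+(1-c)\pi_V$ for some $c\in(0,1)$ if and only if $s-\pi_V$ is a nontrivial eigenvector.*

*Proof.* Put $x=s-\pi_V$. Since $\mathcal L_H(\pi_V+cx)=c\mathcal L_H(x)$, the first condition says that $\frac{2\alpha}{1-\alpha}\cdot\frac{1-c}{c}\,x\in\mathcal L_H(x)$. As $c$ ranges over $(0,1)$, this coefficient takes every positive value. ∎

One can therefore search for an eigenvector by feeding PPR its own output. The following is proved in Appendix A.

**Proposition 2.** *EIGENVECTOR lies in PLS. It can be solved by $O(\epsilon^{-2})$ PPR computations on vectors of polynomial bit length.*

## 5 Lines and Eigenvectors

Both theorems follow from the next lemma, which we prove in Appendix B.

**Lemma 3.** *Let $I$ be an instance of LINE, let $L\ge4$ be a power of four given in unary, and let $h$ be a circuit assigning each string a label in $\{1,\dots,L\}$. In polynomial time one can construct a near-graph $H$ and a rational $\epsilon>0$ with the following property.*

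1. *A solution of $I$ can be computed in polynomial time from any $\epsilon$-eigenvector of $H$.*

*Moreover, there are orthonormal bases $X_1,\dots,X_L$ of $\{x:x(V)=0\}$ such that vectors from different bases have correlation at most $1/L$. They can be computed to any requested number of bits in polynomial time. If $I$ has no defect and its sink has label $t^*$, then:*

2. *Every nontrivial unit eigenvector is within distance $1/L$ of a vector in $\pm X_{t^*}$.*
3. *The label $t^*$ can be computed in polynomial time from any number within $\epsilon$ of a nonzero eigenvalue.*

Thus the eigenvectors of $H$ lie close to one of $L$ known bases, and the end of the line determines which one.

## 6 Computing an Eigenvector

We first treat the total search problem.

**Theorem 4.** *EIGENVECTOR is UEOPL-hard, even for near-graphs.*

### 6.1 Unique end of potential line

UEOPL consists of the search problems that reduce to the following problem [8]. We are given circuits $S,P$ on strings and a circuit $U$ with nonnegative integer values, where $P(0)=0\ne S(0)$ and $U(0)=0$. We must find one of:

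- (a) $\xi$ with $P(S(\xi))\ne\xi$;
- (b) $\xi\ne S(\xi)$ with $P(S(\xi))=\xi$ and $U(S(\xi))\le U(\xi)$;
- (c) $\xi\neq0$ with $S(P(\xi))\ne\xi$;
- (d) distinct $\xi,\xi'$, neither fixed by $S$, with $U(\xi)=U(\xi')$ or $U(\xi)<U(\xi')<U(S(\xi))$.

### 6.2 Proof of Theorem 4

By Lemma 3(1), with $L=4$ and constant $h$, it suffices to reduce this problem to LINE. We may assume $U(S(0))>0$, since otherwise $0$ is a solution of type (a) or (b).

Let $(T,\xi)$ be valid when $U(\xi)\le T<U(S(\xi))$. Let $\mathsf{Next}(T,\xi)$ be $\xi$ if $T+1<U(S(\xi))$, and $S(\xi)$ otherwise. Choose $2^\ell$ above all values of $U$, so that there is no sink.

Two distinct valid states of the same time give a solution of type (d). For a defect $(T,\xi)$ of the other kind, $\xi'=S(\xi)$ differs from $\xi$ and satisfies $U(S(\xi'))\le U(\xi')$. If neither $\xi$ nor $\xi'$ has type (a), then $P(\xi')=\xi\ne\xi'=P(S(\xi'))$. Hence $S(\xi')\ne\xi'$, and $\xi'$ has type (b). ∎

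## 7 Locating an Eigenvector

Theorem 4 concerns very small residuals. We now show that the rough position of an exact eigenvector is also hard to find.

**Theorem 5.** *There is a constant $c>0$ such that a polynomial-time algorithm for either of the following tasks on near-graphs yields a polynomial-time algorithm for SVL.*

1. *Output a nonzero vector that, after normalization, has correlation at least $n^{-c}$ with some nontrivial unit eigenvector.*
2. *Given $\epsilon>0$ in binary, output a number within $\epsilon$ of some nonzero eigenvalue.*

### 7.1 Eliminating labels

**Lemma 6.** *In Lemma 3, suppose that $I$ has no defect. Given a unit vector $x$ having correlation at least $3/\sqrt L$ with a nontrivial unit eigenvector, one can list in polynomial time at most $L/2$ labels that include $t^*$.*

*Proof.* By Lemma 3(2), $x$ has correlation at least $2.5/\sqrt L$ with a vector of $X_{t^*}$. By estimating all correlations, we obtain a list that contains $t^*$, and in which each label $t$ has some $x_t\in X_t$ with $|\langle x,x_t\rangle|\ge2/\sqrt L$.

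The Gram matrix of the $x_t$ has unit diagonal and off-diagonal entries of absolute value at most $1/L$, so its norm is at most $2$. Hence $\sum_t\langle x,x_t\rangle^2\le2$, and the list has at most $L/2$ labels. ∎

### 7.2 Proof of Theorem 5

Let $I$ be an SVL instance, and let $L$ be the least power of four above $\max\{|I|,81\}$. We maintain at most $L/2$ strings of a common length, one of which is a prefix of the sink's string.

In each round, extend every string by one bit in both ways. Let $h(\xi)$ be the position of the prefix of $\xi$ in the extended list, or $1$ if it is absent. Apply Lemma 3. The resulting near-graph has $n\le L^C$ vertices for an absolute constant $C$. With $c=1/(4C)$ we get
$$n^{-c}\ge L^{-1/4}\ge 3/\sqrt L .$$

An algorithm for the first task therefore cuts the list back to $L/2$ strings, by Lemma 6. An algorithm for the second task cuts it to one string, by Lemma 3(3). Once the strings have full length, $\mathsf{Ver}$ identifies the sink. ∎

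## 8 Conclusion

Adding disjoint hyperedges of size three to a weighted graph keeps PPR tractable. If SVL is hard, it can nevertheless put every nontrivial eigenvector out of reach of polynomial-time algorithms. This gives a complexity-theoretic reason to base hypergraph clustering on PPR or on relaxations instead of exact eigenvectors. The exact position of EIGENVECTOR between UEOPL and PLS remains open, as does the unweighted case.

## A Proof of Proposition 2

Define the convex function
$$\varphi(x)=\max_y\left\{\langle x,y\rangle-\tfrac12\|y\|^2-Q(y)\right\}.$$
The maximizer is $y=\mathrm{pr}_{1/3}(x)$. It is the gradient of $\varphi$ at $x$, and it satisfies $x-y\in\mathcal L_H(y)$ and $y(V)=x(V)$. With one extra variable per hyperedge, it solves a convex quadratic program, so it can be computed exactly in polynomial time [13].

Homogeneity gives $\varphi(x)=\frac12\langle x,y\rangle$ and $\|y\|\le\|x\|$. Thus $\varphi$ is $1$-Lipschitz on the unit ball. The bounds on $Q$ give $\|x\|^2/6\le\varphi(x)\le\|x\|^2/2$.

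Fix a dyadic grid in $\{x:x(V)=0\}$ of polynomial bit length. Take it fine enough that every unit vector of this subspace can be rounded to a grid point of the unit ball within distance $\epsilon^2/256$. The feasible solutions are the grid points of the ball with $\varphi\ge1/8$, and every rounded unit vector is feasible. The neighbor of $x$ is the rounding of $x^+=y/\|y\|$.

For feasible $x$ we have $\|y\|\ge1/4$, and hence
$$\varphi(x^+)-\varphi(x)\ge\langle y,x^+-x\rangle\ge\tfrac18\|x^+-x\|^2 .$$
If $\|x^+-x\|>\epsilon/4$, the neighbor improves $\varphi$ by more than $\epsilon^2/256$. Otherwise $x-y\in\mathcal L_H(y)$ is within $\epsilon\|y\|$ of $(\|y\|^{-1}-1)y$, so $y$ is an $\epsilon$-eigenvector. This is a PLS problem [12], and at most $128\epsilon^{-2}$ such improvements can occur. ∎

## B Proof of Lemma 3

We encode the line in a polynomial, approximate the polynomial by parabolic bumps, place copies of the result on a sphere, and finally realize that function by a near-graph.

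### B.1 Setup

A *product function* has the form
$$F=F_0+\sum_e(f_ef_e')_+,$$
where $F_0$ is a rational quadratic form and $f_e,f'_e$ are rational affine functions. It is *homogeneous* if all $f_e,f'_e$ are linear. An *$\epsilon$-gradient* of $F$ at $u$ is a vector
$$\nabla F_0(u)+\sum_e\chi_e\nabla(f_ef'_e)(u),\qquad\chi_e\in[0,1],$$
where $\chi_e=1$ if $f_ef'_e(u)>\epsilon$ and $\chi_e=0$ if $f_ef'_e(u)<-\epsilon$.

The point $u$ is *$\epsilon$-critical* if some $\epsilon$-gradient has norm at most $\epsilon$. A pair $(\mu,u)$ with $\|u\|=1$ is an *$\epsilon$-eigenpair* if some $\epsilon$-gradient is within $\epsilon$ of $\mu u$. A *bump* is a term $\big(c(\psi-\alpha)(\beta-\psi)\big)_+$ with $\psi$ linear, $c>0$, and $\alpha<\beta$.

Norms in this appendix are Euclidean. For regular hypergraphs this agrees with Section 3 up to scaling. The notation $O(\cdot)$ hides an absolute constant. The notation $O^*(\cdot)$ hides a factor $2^{\mathrm{poly}}$ that depends only on data fixed before the parameter being chosen. All parameters therefore have polynomial bit length.

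### B.2 Following a line with a polynomial

**Words.** Encode a state $(T,\xi)$ as a *word* in $\{\pm1\}^m$, where $+1$ means true. The word lists the $(\ell+1)$-bit expansions of $T$ and of $T-1 \bmod 2^{\ell+1}$, the string $\xi$, and the $L$ bits $[h(\xi)=t]$. It also lists all wires of a circuit that computes these values and tests validity.

The words of valid states are then exactly the solutions of a 3-CNF. The successor map on words is computed by a circuit of $N$ NAND gates, ordered topologically, whose outputs are gates.

For $0\le i\le\ell$, let $C_i(c,s)$ be a 3-CNF with no repeated variable in a clause, stating that

- $c$ is valid,
- the lowest $i$ bits of $T(c)-1$ are ones, and
- the other bits of $T(c)-1$ agree with those of $T(s)$.

If $s$ is valid, $2^i$ divides $T(s)$, and $T(s)+2^i\le2^\ell$, then $C_i$ says that $c$ is valid of time $T(s)+2^i$.

Let $M$ be an integer exceeding $m$, $N$, $\ell$, $L^3$, the clause counts, and a large absolute constant. Put $K=M^7$ and $\theta=1/(8M)$. Regard each literal $l$ as a variable or its negative, and define on $[-1,1]^{2m}$
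$$W_i(c,s)=\sum_k(1-c_k^2)+\sum_{\text{clauses of }C_i}\ \prod_{l\in\text{clause}}\frac{1-l}2 .$$

For Boolean $s$, we claim that
$$W_i(c,s)\le2\theta\ \Longrightarrow\ C_i(\operatorname{sign}c,s)\text{ holds, and }\operatorname{sign}(c_k)\,\frac{\partial W_i}{\partial c_k}\le-1\text{ for all }k.\tag{1}$$
Indeed, $|c_k|\ge1-2\theta$ for all $k$, so a violated clause would contribute at least $(1-\theta)^3>2\theta$. In the signed derivative, the first sum contributes $-2|c_k|$. A clause contributes positively only if its literal on $c_k$ is false. It then has another true literal, so it contributes at most $\theta/2$. This proves (1).

**Variables.** *Registers* range over $[-1,1]^m$ and *latches* over $[0,1]$. We use

- start registers $s_i$ for $0\le i\le\ell$;
- midpoint registers $a_i$ with latches $\tau_i$ for $1\le i\le\ell$;
- end registers $b_i$ with latches $\rho_i$ for $-N\le i\le\ell$;
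- variables $\gamma_1,\dots,\gamma_N\in[-1,1]$ for the gates of the successor circuit, whose input is $s_0$.

Let $\gamma_k',\gamma_k''$ be the inputs of gate $k$. Let the register $b_{-N-1}$ consist of the output gates, and put $\rho_{-N-1}=1$. Let $\hat s_\ell$ be the word of $(0,\xi_0)$, and put $\hat s_{i-1}=(1-\tau_i)s_i+\tau_ia_i$. For a label $t$, let $b_\ell[t]$ be the entry of $b_\ell$ that stores $[h(\xi)=t]$. Define

$$
\begin{aligned}
\mathcal E_t={}&-\sum_{i=0}^{\ell}K^{2i+1}s_i^\top\hat s_i-\sum_{k=1}^NK^{-2k}\gamma_k(1-\gamma_k'-\gamma_k'')+\frac\theta4K^{2\ell}\rho_\ell\, b_\ell[t]\\
&+\sum_{i=1}^{\ell}K^{2i}\Big[\tau_i\big(W_{i-1}(a_i,s_i)-\theta\big)-K^{-3}\rho_{i-1}\,a_i^\top b_{i-1}\Big]\\
&+\sum_{i=-N}^{\ell}K^{2i}\Big[\rho_i\big(W_{i_+}(b_i,s_{i_+})-\theta\big)-K^{-3}\rho_{i-1}\,b_i^\top b_{i-1}\Big].
\end{aligned}
$$

Level $i\geq1$ advances $2^i$ steps by using level $i-1$ twice. The levels $i\le0$ amplify the weak output of the circuit.

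Write each latch as $(1+z)/2$, and list all scalar variables as $z_1,\dots,z_p\in[-1,1]$, where $p=O(M^2)$. Give each variable a *scale* $\sigma_k$. The scale is $K^{2i}$ at level $i$, and $K^{-2j}$ for gate $j$. The largest scale is $\bar\sigma=K^{2\ell}$. By inspection, $\mathcal E_t$ has degree at most four, and
$$\text{the absolute coefficients of the monomials containing }z_k\text{ sum to at most }K^2\sigma_k.\tag{2}$$

Call $z\in[-1,1]^p$ an *equilibrium* if $z_k=-\operatorname{sign}\partial_k\mathcal E_t(z)$ whenever $|\partial_k\mathcal E_t(z)|>K^{-5}\sigma_k$. Each variable thus tolerates an inverse-polynomial error relative to its own scale. Call a register *readable* if all its entries have absolute value at least $1/2$.

**Lemma 7.** *At every equilibrium, the sign vectors of the readable registers include a solution of $I$. If $I$ has no defect, then every equilibrium satisfies*
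$$\mathcal E_t=e_0+\tfrac\theta2\bar\sigma\big([t=t^*]+O(M^2/K)\big),\qquad e_0=-\bar\sigma(Km+9\theta/4),$$
*where $[t=t^*]\in\{0,1\}$.*

*Proof.* Assume that these sign vectors include no defect. We show that $b_\ell$ is a sink.

The derivative in an entry of $s_i$ is $-K^{2i+1}(\hat s_{i,k}+O(M/K))$. Hence
$$s_i=\operatorname{sign}\hat s_i\quad\text{whenever all }|\hat s_{i,k}|\ge1/2.\tag{3}$$

Let $(c,\tau)$ be $(a_i,\tau_i)$ or $(b_i,\rho_i)$, with its penalty $W$ and formula $C$. Suppose that the start register appearing in $W$ is Boolean. Differentiating gives
$$\frac{\partial\mathcal E_t}{\partial\tau}=K^{2i}(W-\theta+e),\qquad
\frac{\partial\mathcal E_t}{\partial c_k}=K^{2i}\Big[\tau\Big(\frac{\partial W}{\partial c_k}+e_k\Big)-K^{-3}\rho_{i-1}b_{i-1,k}\Big],$$
with $|e|,|e_k|\le\theta/4$. In particular, $W>2\theta$ forces $\tau=0$, and $W=0$ forces $\tau=1$. We deduce two rules.

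*Holding: if $\tau\ge1/4$, then $c$ is a word satisfying $C$, and $\tau=1$.* We have $W\le2\theta$. By (1), each derivative in $c_k$ forces $c_k=\operatorname{sign}c_k$. So $W=0$ and $\tau=1$.

*Loading: if $\rho_{i-1}=1$ and $b_{i-1}$ is a word satisfying $C$, then $c=b_{i-1}$ and $\tau=1$.* If $W>2\theta$, then $\tau=0$, and the remaining term forces $c=b_{i-1}$. This gives $W=0$, a contradiction. So (1) applies, and $\operatorname{sign}c$ is a valid word of the same time as $b_{i-1}$. The two are equal, as they would otherwise form a defect. Both terms in the derivative now push $c_k$ toward $b_{i-1,k}$. Hence $c=b_{i-1}$, $W=0$, and $\tau=1$.

We prove the following by induction on $i\ge0$.

> If $s_i$ is valid of time $T$, where $2^i$ divides $T$ and $T+2^i\le2^\ell$, then $b_i$ is valid of time $T+2^i$, and $\rho_i=1$.

For $i=0$, the derivative in $\gamma_k$ is $-K^{-2k}(1-\gamma_k'-\gamma_k''+O(M/K))$. So the gates take their correct values in topological order. Since $s_0$ is not a defect, the output is valid of time $T+1$. Apply the loading rule to $b_{-N},\dots,b_0$ in turn.

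Let $i\ge1$, and suppose first that $\tau_i<1/4$. Then $s_{i-1}=s_i$ by (3). By induction, $b_{i-1}$ is valid of time $T+2^{i-1}$ and $\rho_{i-1}=1$. Loading gives $\tau_i=1$, a contradiction.

Thus the holding rule applies: $\tau_i=1$, and $a_i$ is valid of time $T+2^{i-1}$. By (3), $s_{i-1}=a_i$. By induction, $b_{i-1}$ is valid of time $T+2^i$ and $\rho_{i-1}=1$. Loading into $b_i$ completes the step.

Finally, (3) gives $s_\ell=\hat s_\ell$, so $b_\ell$ is a sink and $\tau_\ell=\rho_\ell=1$. The terms of order $K^{2\ell}$ or larger sum to $\bar\sigma(-Km-2\theta+\theta b_\ell[t]/4)$. All other terms sum to $O(M\bar\sigma/K)$. This gives the stated value. ∎

### B.3 From polynomials to bumps

Put $\nu=K^{-10}$. The next lemma allows either sign of the quadratic part. This is what lets us treat both the bottom and the top of the spectrum.

**Lemma 8.** *Let $\mathcal E=\mathcal E_t$, and let $\kappa_1,\dots,\kappa_p$ be integers of a common sign $\varsigma$ with $1\le|\kappa_k|\le K$. In polynomial time one can construct a sum of bumps $G$ and a number $\epsilon_1>0$ with the following property. For every $\epsilon_1$-critical point $y$ of*
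$$\Psi(y)=\tfrac12\sum_k\kappa_ky_k^2+G(y),$$
*there is an equilibrium $z$ such that $|z_k-y_k/\sqrt{\sigma_k}|\le1/8$ for all $k$, and*
$$\big|\Psi(y)-\Psi(0)-\varsigma\nu(\mathcal E(z)-\mathcal E(0))\big|\le\nu\bar\sigma/K .$$

*Proof.* Use the coordinates $x_k=y_k/\sqrt{\sigma_k}$, and put $\eta=K^{-20}$. At first we also allow linear terms and nonnegative multiples of *hinges* $(\psi-\alpha)_+$. We let $\chi_e$ be arbitrary when the argument of a term is within $\eta$ of a breakpoint. Additive constants play no role.

*Interactions.* Expand each nonconstant monomial of $\varsigma\mathcal E$ by the polarization identity
$$x_{k_1}\cdots x_{k_j}=\frac1{2^jj!}\sum_{\beta\in\{\pm1\}^j}\beta_1\cdots\beta_j\,(\beta_1x_{k_1}+\dots+\beta_jx_{k_j})^j .$$
This gives a nonnegative combination of functions $\pm\psi^j$ with $j\le4$.

The function $\pm\psi^j+500\psi^2$ is convex on $[-9,9]$. Its piecewise linear interpolant of mesh $\eta$, extended affinely, is an affine function plus hinges. Replace $\pm\psi^j$ by this interpolant plus the bump $500(100-\psi^2)_+$. Every allowed derivative of the replacement is $O(1)$. On $[-8,8]$ it is within $O(\eta)$ of the derivative of $\pm\psi^j$.

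Call the resulting function $\varsigma\tilde{\mathcal E}$. By (2),
$$\partial_k\tilde{\mathcal E}=O(K^2\sigma_k)\ \text{ everywhere},\qquad
\partial_k\tilde{\mathcal E}=\partial_k\mathcal E+O(\eta K^2\sigma_k)\ \text{ on }[-2,2]^p.\tag{4}$$

*Walls.* If $\varsigma=1$, let $f(x)=\frac12(1-x^2)_+$. If $\varsigma=-1$, let $f$ interpolate $x^2/2$ on $[-1,1]$ with mesh $\eta$, and let $f(x)=|x|-\frac12$ outside. Set
$$G=\sum_k|\kappa_k|\sigma_kf(x_k)+\varsigma\nu\tilde{\mathcal E},\qquad \phi(x)=\tfrac12x^2+\varsigma f(x).$$
Then $\varsigma\Psi=\sum_k|\kappa_k|\sigma_k\phi(x_k)+\nu\tilde{\mathcal E}$.

Suppose that, for some allowed derivatives and all $k$,
$$|\kappa_k|\sigma_k\phi'(x_k)+\nu\,\partial_k\tilde{\mathcal E}(x)=O(\eta\sigma_k).\tag{5}$$
By (4), $\phi'(x_k)=O(K^{-8})$. For either sign $\varsigma$, this implies
$$|x_k|\le1+O(K^{-8}),\qquad \phi(x_k)-\phi(0)=O(K^{-16}).$$

Let $z_k=\operatorname{sign}x_k$ if $|x_k|\ge1-\eta$, and $z_k=x_k$ otherwise. Then $\|z-x\|_\infty=O(K^{-8})$, so (2) and (4) give
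$$\partial_k\tilde{\mathcal E}(x)=\partial_k\mathcal E(z)+O(K^{-6}\sigma_k).$$
If $\partial_k\mathcal E(z)>K^{-5}\sigma_k$, then (5) gives $\phi'(x_k)<-K^{-16}/2$. But $\phi'\ge-O(\eta)$ on $(-1+\eta,\infty)$, so $z_k=-1$. The opposite case is symmetric, and $z$ is an equilibrium.

In the value estimate, the walls contribute an error $O(pK\bar\sigma K^{-16})$. By (2) and (4), the interactions contribute $O(\nu pK^{-6}\bar\sigma)$. Since $p\le K$, the total is at most $\nu\bar\sigma/(2K)$.

*Removing hinges and linear terms.* Write each hinge as $\psi_+$ with $\psi$ affine, and replace it by the bump $(\psi(1-\psi/R))_+$. For small $\epsilon_1$, all its allowed derivatives in $\psi$ lie in $[-2,2]$. Treat a linear term $\psi$ in the same way, after replacing it by the hinge $(\psi+B)_+$.

The $\epsilon_1$-gradients of the new $G$ are bounded independently of $B$ and $R$. Since $|\kappa_k|\geq1$, all $\epsilon_1$-critical points lie in a ball about the origin of radius $O^*(1)$. Choose $B$ so that each $\psi+B\geq1$ on this ball. Then choose $R$ large and $\epsilon_1$ small.

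On the ball, the replacement changes allowed derivatives by $O^*(1/R)$. It changes values by a constant plus $O^*(1/R)$. So (5) holds at every $\epsilon_1$-critical point, and the lemma follows. ∎

### B.4 A function whose eigenpairs all contain a solution

**Bases.** Identify the labels with the elements of the field $\mathbb F_L$. The lines of slope $t$ partition $\mathbb F_L^2$. On each such line, place the rows of an $L\times L$ Hadamard matrix divided by $\sqrt L$. This gives a rational orthonormal basis of $\mathbb R^{L^2}$ for each $t$.

Lines of different slopes meet once, so vectors from different bases have inner product $\pm1/L$. List all these vectors as $v_1,\dots,v_{L^3}$, and let $t(g)$ be the label of the basis containing $v_g$.

**Cells.** Put $J=L^3p$. Our variable is $u=(u_1,\dots,u_{3J})$, where each *cell* $u_j$ lies in $\mathbb R^{L^2}$. Split the cells into three consecutive *blocks* of $J$ cells, and order the blocks cyclically.

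For each $j$ and $g$, choose a vector $y^{j,g}$ of $p$ coordinates of $u$, taken from the block after that of $j$. For fixed $j$, choose these vectors disjointly. Put $r_{j,g}=g\,v_g^\top u_j$.

Let $\kappa_k$ be the index of the cell containing $y^{j,g}_k$, minus $j$. These integers have a common sign $\varsigma_j$, and $1\le|\kappa_k|\le3J\le K$. Apply Lemma 8 with these $\kappa_k$ and $\mathcal E_{t(g)}$, obtaining $G_{j,g}$ and $\Psi_{j,g}$. Take $\epsilon_1$ to be the smallest of the resulting tolerances. Set
$$c_{j,g}=\Psi_{j,g}(0)+\varsigma_j\nu\big(e_0-\mathcal E_{t(g)}(0)\big),\qquad\Theta=\nu\theta\bar\sigma .$$
If $I$ has no defect, Lemmas 7 and 8 show that at every $\epsilon_1$-critical point,
$$2(\Psi_{j,g}-c_{j,g})=\varsigma_j\Theta\big([t(g)=t^*]+O(M^2/K)\big).\tag{6}$$

For $\delta>0$, define
$$F(u)=\sum_j\frac j2\|u_j\|^2+\sum_{j,g}\delta^2r_{j,g}^2\Big(G_{j,g}\Big(\frac{y^{j,g}}{\delta r_{j,g}}\Big)-c_{j,g}\Big).$$
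Call each summand of the second sum a *gadget*. Within a gadget, a bump becomes
$$\big(c\,(\psi(y)-\delta\alpha r)(\delta\beta r-\psi(y))\big)_+,\tag{7}$$
which also defines it at $r=0$. Hence $F$ is a homogeneous product function.

**Lemma 9.** *For sufficiently small $\delta$, every $\delta^8$-eigenpair $(\mu,u)$ of $F$ has an index $j$ with the following properties.*

1. *For some $g$, we have $|r_{j,g}|\ge\delta$, and $y^{j,g}/(\delta r_{j,g})$ is $\epsilon_1$-critical for $\Psi_{j,g}$.*
2. *If $I$ has no defect, there is $g$ with $t(g)=t^*$ such that $u$ is within $1/(2L)$ of $\pm v_g$ placed in cell $j$, and*
$$|\mu-j-\varsigma_j\delta^2\Theta g^2|\le\delta^2\Theta/10 .$$

*Proof.* If $\chi_e>0$ for a term (7), its two linear factors have product at least $-\delta^8/c$ and sum $\delta(\beta-\alpha)r$. So both are $O^*(\delta|r|+\delta^4)$. The contribution of gadget $(j,g)$ to the gradient is therefore
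$$O^*(\delta|r_{j,g}|+\delta^4)\ \text{ on }y^{j,g},\qquad O^*(\delta^2|r_{j,g}|+\delta^5)\ \text{ on }u_j.\tag{8}$$

All contributions are $O^*(\delta)$. Hence $\mu=j+O^*(\delta)$ for one index $j$, and all other cells have norm $O^*(\delta)$.

Now apply (8) around the cycle of blocks. The block after that of $j$ has norm $O^*(\delta)$, so the block after that one has norm $O^*(\delta^2)$. In turn, the other cells in the block of $j$ have norm $O^*(\delta^3)$. Consequently, the gadgets of all cells other than $j$ contribute only $O^*(\delta^3)$ on $u_j$ and on each $y^{j,g}$. Also, $\mu=j+O^*(\delta^2)$.

Call $g$ *active* if $r=r_{j,g}$ satisfies $|r|\ge\delta$. Some $g$ is active because $\|u_j\|\ge1/2$. For active $g$, put $y=y^{j,g}/(\delta r)$. Let $P_e$ be the products inside the bumps of $G_{j,g}$. Dividing the eigenpair equations on $y^{j,g}$ by $\delta r$ gives
$$\kappa_ky_k+\sum_e\chi_e\,\partial_kP_e(y)=O^*(\delta).\tag{9}$$
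Here $\chi_e$ takes its prescribed value whenever $|P_e(y)|>\delta^4$. Thus $y$ is $\epsilon_1$-critical and $y=O^*(1)$. This proves the first claim.

The contribution of an active gadget to the derivative in $r$ is
$$\delta^2r\Big(\sum_e\chi_e\big(2P_e(y)-y^\top\nabla P_e(y)\big)-2c_{j,g}\Big)
=2\delta^2r\big(\Psi_{j,g}(y)-c_{j,g}\big)+O^*(\delta^3),$$
where we used (9). An inactive gadget contributes $O^*(\delta^3)$ on $u_j$, by (8).

Suppose that $I$ has no defect, and put $\mu'=\varsigma_j(\mu-j)/(\delta^2\Theta)$. Substitute (6) into the eigenpair equation on $u_j$. Since $\sum_g g^2\le M^3$, we obtain
$$\Big\|\sum_{g:\,t(g)=t^*}g^2v_gv_g^\top u_j-\mu'u_j\Big\|\le O(M^5/K)+O^*(\delta)\le\frac1{100L}.$$
The matrix on the left has the orthonormal eigenbasis $\{v_g:t(g)=t^*\}$. Its eigenvalues $g^2$ are at least $3$ apart. So $|\mu'-g^2|\le1/(50L)$ for one such $g$, and the component of $u_j$ orthogonal to $v_g$ has norm at most $1/(100L)$. The second claim follows. ∎

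### B.5 Realizing a product function by a near-graph

The last step must create no new eigenvectors. We split the entire nontrivial space into orthogonal copies of the domain of $F$. The symmetries of a hyperedge let every copy see the same function.

**Lemma 10.** *Let $F$ be a homogeneous product function on $\mathbb R^q$, and let $\epsilon_2>0$. In polynomial time one can construct a near-graph $H$ of degree $d$, a rational $\epsilon>0$, and rationals $c_k$ for which the following holds.*

*There are linear isometries $\Phi_k:\mathbb R^q\to\mathbb R^V$ whose images are mutually orthogonal and span $\mathbf1^\perp$. They are computable to any requested number of bits in polynomial time. If $x$ is a unit $\epsilon$-eigenvector with multiplier $\lambda$, then for some $k$ the vector $u=\Phi_k^\top x/\|\Phi_k^\top x\|$ satisfies $\|x-\Phi_ku\|\le\epsilon_2$, and $(d\lambda-c_k,u)$ is an $\epsilon_2$-eigenpair of $F$.*

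*Proof.* Let $\omega(v)=\frac12(\max_iv_i-\min_iv_i)^2$ on $\mathbb R^3$, and let $\mathcal P$ be the plane of vectors with sum zero. The function $\omega$ is invariant under permutations, negation, and the addition of constant vectors.

*One product from one hyperedge.* For $\zeta>0$, we have
$$\omega(r/\zeta,\ \zeta r',\ -\zeta r')=\tfrac12\big(\max\{|r|/\zeta,\ \zeta|r'|\}+\zeta|r'|\big)^2 .$$
We claim that each subgradient in $(r,r')$ has the form
$$(r/\zeta^2,0)+\beta\,(r',r)+(0,O(\zeta^2|r'|)),\qquad\beta\in[-1,1],\tag{10}$$
with $\beta=\operatorname{sign}(rr')$ whenever $|rr'|>\zeta^2r'^2$.

If $|r|>\zeta^2|r'|$, the function is locally $r^2/(2\zeta^2)+|rr'|+\zeta^2r'^2/2$, and the claim follows. If $|r|<\zeta^2|r'|$, the first component of the subgradient is $0$. In the case of equality, it lies between $0$ and $2r/\zeta^2$. In these last two cases it is within $|r'|$ of $r/\zeta^2$, and both $r$ and the second component are $O(\zeta^2|r'|)$. This proves (10).

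Discard identically zero products. Let $B_eu$ be the projection onto $\mathcal P$ of the vector above, with $r=f_e(u)$ and $r'=f'_e(u)/2$. Let $A_0$ be the Hessian of
$$F_0+\sum_e\Big(\tfrac12f_ef_e'-\frac{f_e^2}{2\zeta^2}\Big).$$
Fix $\zeta$ sufficiently small. Then (10), with $\chi_e=(1+\beta_e)/2$, has the following consequence. If $\|u\|=1$ and $\|v_e-B_eu\|\le\eta$ for sufficiently small $\eta$, then every element of
$$A_0u+\sum_eB_e^\top\partial\omega(v_e)\tag{11}$$
is within $\epsilon_2/2+O^*(\eta)$ of an $\epsilon_2$-gradient of $F$ at $u$.

*Replication.* Let $R$ be the least power of two that is at least the number of products. Let $(h_{e,i})$ be an $R\times R$ Hadamard matrix. Let $Z$ be the cyclic shift of coordinates, which rotates $\mathcal P$ by $120^\circ$.

Take $3R$ copies of $\mathbb R^q$, indexed by $(i,j)\in\{1,\dots,R\}\times\{0,1,2\}$. For $U=(u_{i,j})$, define
$$T_eU=\sum_{i,j}h_{e,i}Z^jB_eu_{i,j}\in\mathcal P .$$
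The Hadamard rows are orthogonal, so $T_eT_{e'}^\top=0$ for $e\ne e'$. The symmetric operator $T_eT_e^\top$ commutes with the rotation $Z$, so it is scalar on $\mathcal P$. Taking traces gives
$$T_eT_e^\top=w_eI_{\mathcal P},\qquad w_e=\tfrac32R\operatorname{tr}(B_eB_e^\top)>0 .$$

Let $V$ have $n=3Rq+1$ vertices, and assign pairwise disjoint triples of vertices to the products. Let $\Pi_e:\mathbf1^\perp\to\mathcal P$ restrict a vector to triple $e$ and subtract its mean there.

The maps $\Pi_e^\top$ are isometries with mutually orthogonal images. So are the maps $w_e^{-1/2}T_e^\top$, and the two ambient spaces have equal dimension. Hence there is an isometry $\Phi$ from $\mathbb R^{3Rq}$ onto $\mathbf1^\perp$ with
$$\Pi_e\Phi=w_e^{-1/2}T_e\quad\text{for all }e.$$
It can be computed by rational Gram–Schmidt orthogonalization followed by square roots. Number the copies $k=1,\dots,3R$, and let $\Phi_k$ be the restriction of $\Phi$ to copy $k$.

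*The near-graph.* For a large integer $\Gamma$, put
$$A=\sum_k\Phi_k(k\Gamma I+A_0)\Phi_k^\top .$$
Choose a rational symmetric $\tilde A$ with $\tilde A\mathbf1=0$ and $\|\tilde A-A\|\le1/\Gamma$. Choose a positive integer $\Lambda$ above all its entries.

Join every pair of distinct vertices $v,v'$ by an edge of weight $\Lambda-\tilde A_{vv'}$. The Laplacian of this graph acts on $\mathbf1^\perp$ as $\Lambda nI+\tilde A$. Add each triple $e$ as a hyperedge of weight $w_e$. Add loops to make all degrees equal to some $d$. Finally, set
$$c_k=\Lambda n+k\Gamma,\qquad\epsilon=1/(d\Gamma).$$

Let $x$ be a unit $\epsilon$-eigenvector with multiplier $\lambda$, and put $U=\Phi^\top x=(u_k)$. By homogeneity, triple $e$ contributes $T_e^\top\partial\omega(T_eU)$ to $\Phi^\top L_H(x)$. So, for some $y_e\in\partial\omega(T_eU)$ and all $k$,
$$(d\lambda-c_k)u_k=A_0u_k+\sum_e(T_e^\top y_e)_k+O(1/\Gamma).\tag{12}$$

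The right side is $O^*(1)$, independently of $\Gamma$, while the $c_k$ are $\Gamma$ apart. Thus one index $k$ has $d\lambda-c_k=O^*(1)$, and all other copies have norm $O^*(1/\Gamma)$. Put $u=u_k/\|u_k\|$. Then $\|x-\Phi_ku\|=O^*(1/\Gamma)$.

Let $(i,j)$ be the pair numbered $k$, and put $S_e=h_{e,i}Z^j$. This orthogonal map preserves $\omega$, so
$$(T_e^\top y_e)_k=B_e^\top S_e^\top y_e\in B_e^\top\partial\omega(v_e),\qquad v_e=S_e^\top T_eU=B_eu+O^*(1/\Gamma).$$
By (12), the vector $(d\lambda-c_k)u$ is within $O^*(1/\Gamma)$ of an element of (11). Taking $\Gamma$ sufficiently large proves the lemma. ∎

### B.6 Proof of Lemma 3

Fix $\delta$ as in Lemma 9, with $\delta^2\Theta L^6<1/10$ and $\delta^8<1/(2L)$. Apply Lemma 10 to $F$ with $\epsilon_2=\delta^8$. Decrease $\epsilon$ if necessary so that $d\epsilon\le\delta^2\Theta/10$.

For the first assertion, take an $\epsilon$-eigenvector $x$. By Lemmas 10, 9(1), and 8, some copy $k$ and gadget $(j,g)$ yield a vector within $1/8$ of an equilibrium in every coordinate. Since $|r_{j,g}|\ge\delta$, we can compute this vector within a further $1/8$ in polynomial time. Its signs are correct on all readable registers. Try all $(k,j,g)$, and test all registers and pairs of registers. By Lemma 7, this finds a solution of $I$.

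For the second assertion, place each $v_g$ with $t(g)=t$ in each cell, apply each $\Phi_k$, and let $X_t$ be the resulting set. Each $X_t$ is an orthonormal basis of $\mathbf1^\perp$, and vectors from different bases have correlation at most $1/L$. By Lemmas 10 and 9(2), every nontrivial unit eigenvector is within $\delta^8+1/(2L)<1/L$ of $\pm X_{t^*}$.

For the third assertion, the same lemmas show that every nonzero eigenvalue $\lambda$ has $d\lambda$ within $\delta^2\Theta/10$ of a number
$$c_k+j+\varsigma_j\delta^2\Theta g^2\qquad\text{with }t(g)=t^* .$$
For large $\Gamma$, the numbers of this form over all $(k,j,g)$ are at least $3\delta^2\Theta$ apart. Hence any number within $\epsilon$ of $\lambda$ identifies $g$, and with it $t^*$. ∎
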